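# Limits of Consistent Utilisation Forecasts: Continuous Deterministic Budget Pacing Has Optimal Ratio $1+\frac14\ln\theta+o(1)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget management system can anticipate how much of each budget it will spend and pace its campaigns accordingly. Since the forecast changes the spending, Moor et al. (2025) proposed computing it as a fixed point. We determine how far this design can be improved. We let the forecast be the exact conditional expectation of the system's own final utilisation, and we allow any deterministic rule that is continuous in the forecasts. Allocations are fractional, traffic may be arbitrarily correlated, and positive scores lie in $[1,\theta]$. A guarantee must hold at every fixed point, and the benchmark is the best online policy.

We prove that, over all horizons, no such rule has a ratio below $1+\frac14\ln\theta$, even with one campaign. We give a rule that attains this ratio up to an additive $2/(4+\ln\theta)$ for any number of campaigns. The optimal single-campaign ratio without forecasts is $1+\ln\theta$, so consistent utilisation forecasts are worth asymptotically exactly a factor of four. We also determine, as $\theta\to\infty$, the value of forecasting any fixed continuous, nondecreasing, convex function of the utilisation. The attainable fraction of the optimum tends to the length of the interval on which that function is flat.

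## 1 INTRODUCTION

Platforms that serve sponsored content must decide how selective each campaign should be. Primal-dual pacing raises a campaign's pacing coefficient as its budget is consumed. It needs no model of the traffic, but it may lose a factor of order $\ln\theta$, where $\theta$ is the ratio of the largest score to the smallest.

Moor et al. [1] improve the average performance of this approach by adding a learner. At every step, the learner passes the allocator one number per campaign, its *anticipated budget utilisation*. This number changes the pacing curve, which in turn changes the utilisation. The learner therefore iterates until the anticipated and simulated utilisations agree. The method improves total value by 4.7% over a greedy policy on industrial data.

Both components of this design could be improved. The learner uses a simple traffic model, and the allocator uses one particular family of curves. We ask what remains when the learner knows the true law of the traffic and solves its fixed point exactly, while the allocator may be any continuous deterministic rule with unlimited memory. We compare the system with the best *online* policy for that law. Any loss is then caused by what the forecast fails to communicate.

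On deterministic traffic this loss can be made arbitrarily small. On random traffic it remains logarithmic. A small expected future spend may describe a likely opportunity of little value or an unlikely one of great value, and the allocator must act before it knows which.

We prove three results for fractional allocation, with guarantees required at every consistent forecast.

- **A lower bound.** With one campaign and $T\ge2$ steps, every continuous deterministic rule has ratio at least $1+(T-1)\tanh\frac{\ln\theta}{4(T-1)}$. This tends to $R_\theta=1+\frac14\ln\theta$. In the hard instances, only the time at which traffic ends is random.
- **A matching rule.** A new pacing rule has ratio at most $R_\theta+1/(2R_\theta)$, for any number of campaigns and arbitrary correlations. Thus both the factor $\frac14$ and the additive term $1$ are asymptotically exact.
- **A characterisation of convex forecasts.** Suppose the learner forecasts $h(g)$ instead of the utilisation $g$, for a fixed continuous, nondecreasing, convex $h$ with $h(0)=0$ and $h(1)=1$. The best attainable fraction of the optimum tends to $\max\{g:h(g)=0\}$ as $\theta\to\infty$.

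Section 2 discusses earlier work and Section 3 gives the model. Section 4 states the results, Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 RELATED WORK

**Approximation Algorithms.** For one budget and no forecast, the optimal ratio is $1+\ln\theta$, by Ball and Queyranne [2] and Zhou et al. [3]. Ma and Simchi-Levi [4] obtain tight ratios for many large budgets. Our hard instances use the increasing scores familiar from this literature and from one-way trading [5]. Those arguments end the input at a moment chosen by the adversary. This is not directly possible here, because changing the end of the traffic changes the earlier forecasts, and hence the earlier decisions.

**Allocation with Forecasts.** Buchbinder et al. [6] use lower bounds on budget utilisation to improve primal-dual guarantees. Moor et al. [1], the closest work to ours, add consistency between forecast and allocation. They give no lower bound. Other work studies predicted allocations [7], predicted dual prices [8], and regret against experts that follow a spending schedule [9]. Shen et al. [10] study calibrated predictions of the *input* in ski rental and scheduling. Our forecast concerns the algorithm's own *output*, so it is performative in the sense of [11]. The use of Brouwer's theorem to obtain correct forecasts of this kind goes back to Grunberg and Modigliani [12]. We know of no earlier published bound on the best ratio attainable with consistent forecasts of expected utilisation.

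**Stochastic Optimisation.** Approximation of the best online policy is studied, for example, in [13], where the algorithm is given the distribution. Akan and Ata [14, 15] show that optimal bid prices form martingales, and that a quadratic perturbation yields near-optimal bid-price controls. We borrow this perturbation. The positive half of Statement 3 is an application of their martingale principle.

## 3 FORMAL MODEL & PRELIMINARIES

There are $M$ campaigns with budgets $B_j>0$, and $T$ time steps. At each step a finite, possibly empty, batch of users arrives. User $i$ has score $v_{ij}\in\{0\}\cup[1,\theta]$ for campaign $j$, where zero means ineligible. These are the scores of [1] divided by the smallest acceptable score $\Pi$.

An allocation at step $t$ consists of numbers $a^t_{ij}\ge0$ with $\sum_j a^t_{ij}\le1$, and $a^t_{ij}=0$ for ineligible pairs. The *spend* and the *utilisation* of campaign $j$ are

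$$x_j^t=\frac1{B_j}\sum_i a^t_{ij},\qquad g_j^t=\sum_{\tau\le t}x_j^\tau .$$

Feasibility requires $g_j^T\le1$.

### 3.1 Stochastic Setting: The Online Optimum

A *traffic model* is a finite rooted tree with $T$ levels, positive transition probabilities, and a batch at each node. The root is step 1 and all leaves are at step $T$. We write $\mathbb E_t$ for expectation conditional on the node reached at step $t$. An *online policy* chooses an allocation at each node and is feasible along every path. Let OPT be the largest expected total score of an online policy.

### 3.2 Consistent Forecasts

**Definition 1.** *A **rule** is a deterministic map from the batches and forecasts $f^1,\dots,f^t\in[0,1]^M$ seen so far to an allocation at step $t$. It must be feasible on every input and, for fixed batches, continuous in the forecasts.*

A rule may depend on $T$, $\theta$ and the budgets. It does not see the traffic model.

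**Definition 2.** *An assignment of forecasts to nodes is **consistent** for a rule if, when the rule receives these forecasts,*

$$f_j^t=\mathbb E_t[g_j^T]\quad\text{at every node and for every } j. \tag{1}$$

This is our idealisation of Algorithms 4 and 5 of [1]. It uses the true traffic law, has zero tolerance, and accounts for later revisions of the forecast. The right-hand side of (1) defines a continuous map from a cube to itself. By Brouwer's theorem, a consistent forecast always exists. This is why we require continuity.

Let ALG be the rule's expected total score. The rule is *$R$-competitive* if $\mathrm{OPT}\le R\cdot\mathrm{ALG}$ for every traffic model and every consistent forecast.

Without forecasts, the best single-campaign ratio over all horizons is still $1+\ln\theta$ for this benchmark. Indeed, OPT is at most the expected offline optimum, with equality on deterministic traffic.

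## 4 THE VALUE OF CONSISTENT FORECASTS

Throughout, let

$$R_\theta=1+\frac{\ln\theta}{4},\qquad R_{\theta,T}=1+(T-1)\tanh\frac{\ln\theta}{4(T-1)}.$$

Since $x-x^3/3\le\tanh x\le x$ for $x\ge0$, we have

$$0\le R_\theta-R_{\theta,T}\le\frac{(\ln\theta)^3}{192\,(T-1)^2}. \tag{2}$$

### 4.1 A Lower Bound for Every Rule

Consider one campaign with budget $B$. Let batch $k$ contain $\lceil B\rceil$ users of score $v_k=\theta^{(k-1)/(T-1)}$. A *ladder* is a traffic model that starts with batch 1. After batch $k$, it presents batch $k+1$ with some probability $p_k$. Otherwise all remaining batches are empty. Branches of probability zero are omitted.

**Statement 1.** *Let $T\ge2$, $\theta\ge1$ and $B>0$. For every single-campaign rule there are a ladder and a consistent forecast such that $\mathrm{ALG}\le\mathrm{OPT}/R_{\theta,T}$.*

*Proof.* See Appendix A.1. □

The difficulty is that a forecast is a promise about the rule's own behaviour. If the rule later spends less than was promised, the preceding history is not consistent, and the adversary cannot use it. We therefore construct the forecasts first and the probabilities last.

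We raise all $T$ forecasts together from zero, freezing an initial block whenever a certain inequality becomes tight. For each $n$, the intermediate value theorem gives a point on this path that is consistent for a ladder ending by step $n$. A potential function shows that the rule does badly on at least one of these $T$ ladders.

### 4.2 A Matching Pacing Rule

Fix $\eta\in(0,1)$. For pacing coefficients $\lambda\in[0,\theta]^M$, let $\mathrm{Allocate}(\lambda)$ be the unique maximiser of

$$\sum_{i,j}\Big[(v_{ij}-\lambda_j)a_{ij}-\frac\eta2a_{ij}^2\Big] \tag{3}$$

over the allocations of the current batch that respect the remaining budgets. This is a smoothed version of allocating to the highest paced bid. The objective is strictly concave, and the feasible polytope varies continuously with the remaining budgets. By the maximum theorem, the maximiser is continuous in $\lambda$ and in those budgets.

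> **Algorithm 1: Pacing by Forecast Remaining Spend**
>
> **Data:** parameters $0<\eta<r<1$
>
> Set $c_j\leftarrow\eta$ for all $j$. At each step $t$, receive the batch and the forecast $f^t$, and do the following for all $j$:
>
> 1. $y_j\leftarrow\eta+(f_j^t-g_j^{t-1})^+$
> 2. $\lambda_j^t\leftarrow\min\{\theta,\ c_jy_j/(r-y_j)\}$ if $y_j<r$, and $\lambda_j^t\leftarrow\theta$ otherwise
> 3. $a^t\leftarrow\mathrm{Allocate}(\lambda^t)$
> 4. $d_j\leftarrow\frac1{B_j}\sum_i\big(r\lambda_j^t+(1-r)v_{ij}\big)a_{ij}^t$
> 5. $z_j\leftarrow\eta+(f_j^t-g_j^t)^+$
> 6. $c_j\leftarrow(c_jy_j+d_j)/z_j$

On every input $\eta\le z_j\le y_j$, so $c_j$ is positive and never decreases. Each line is therefore continuous in the forecasts, and Algorithm 1 is a rule.

The product $c_jy_j$ is an account of the value credited to campaign $j$. Between steps, the account is rescaled in proportion to the forecast remaining spend. Under consistency this is a fair bet. Apart from the cap, line 2 solves $c_jy_j+\lambda_jy_j=r\lambda_j$. That is, the account plus the forecast spend must cover a fraction $r$ of what the whole budget would earn at score $\lambda_j$. This resembles the threat-based reasoning of [5].

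A small spend $dx$ at score $\lambda_j$ raises $\ln c_j$ by $\big(\frac1{y_j}+\frac1{r-y_j}\big)dx\ge\frac4r\,dx$. This is where the factor four comes from.

**Statement 2.** *For every $\theta\ge1$ there are $r$ and $\eta$, depending only on $\theta$, for which Algorithm 1 is $\big(R_\theta+\frac1{2R_\theta}\big)$-competitive for all numbers of campaigns, budgets and horizons.*

*Proof.* See Appendix A.2. □

Hence the optimal ratio over all horizons lies in $\big[R_\theta,\ R_\theta+\frac2{4+\ln\theta}\big]$, both for one campaign and for arbitrarily many.

### 4.3 Forecasting Other Functions of the Utilisation

Let $h:[0,1]\to[0,1]$ be continuous, nondecreasing and convex, with $h(0)=0$ and $h(1)=1$. Write $h^{-1}(y)=\max\{g:h(g)\le y\}$.

**Definition 3.** *A forecast is **$h$-consistent** if $f_j^t=\mathbb E_t[h(g_j^T)]$ at every node and for every $j$. Let $\alpha_h(\theta)$ be the supremum of the $\alpha$ such that, for all numbers of campaigns, budgets and horizons, some rule guarantees $\mathrm{ALG}\ge\alpha\cdot\mathrm{OPT}$ on every traffic model and at every $h$-consistent forecast.*

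**Statement 3.** *For every such $h$ and every $\theta\ge1$,*

$$h^{-1}(0)\le\alpha_h(\theta)\le h^{-1}(1/R_\theta).$$

*In particular, $\alpha_h(\theta)\to h^{-1}(0)$ as $\theta\to\infty$.*

*Proof.* See Appendix A.3. □

For example, forecasting only the $k$-th moment of the utilisation leaves a ratio of at least $R_\theta^{1/k}$. In contrast, $h(g)=(g-1+\varepsilon)^+/\varepsilon$ gives $\alpha_h(\theta)\ge1-\varepsilon$ for every $\theta$. This forecast is the expected utilisation of the *last $\varepsilon$ fraction* of the budget, and it is still one number per campaign.

On deterministic traffic, the allocator can compute this number itself by applying $h$ to a consistent forecast. Randomness of the traffic is therefore necessary for Statement 1.

## 5 EVALUATION

### 5.1 Numerical Values

Table 1 evaluates the bounds from their formulas. Its first row corresponds to the threshold $\Pi=0.064$ in [1], with largest score one. By (2), the lower bounds shown already hold for $T=96$, the horizon of the industrial experiment in [1].

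We also include the pacing curves of [1], read as rejecting any score below the pacing coefficient. In our units, every such curve lies on or above $(e^{Ag}-1)/2$, where $A=\ln(1+2\theta)$. On ample traffic of score 1, it spends at most a fraction $(\ln3)/A$ of the budget. Its ratio is thus at least $A/\ln3$, whatever the forecast.

| $\theta$ | No forecast, one campaign | Curves of [1] | Any rule | Algorithm 1 |
|---|---|---|---|---|
| $15.625$ | $\approx3.75$ | $\ge3.16$ | $\ge1.68$ | $\le1.99$ |
| $10^2$ | $\approx5.61$ | $\ge4.82$ | $\ge2.15$ | $\le2.39$ |
| $10^4$ | $\approx10.21$ | $\ge9.01$ | $\ge3.30$ | $\le3.46$ |

**Table 1: Ratios against the best online policy. The last two columns assume consistent forecasts.**

### 5.2 Discussion

The lower bound concerns the worst traffic model and the worst consistent forecast. It does not conflict with the gains measured in [1]. It uses traffic that may end abruptly. It does not cover randomised rules, or a learner that selects a favourable fixed point when several exist.

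The positive results assume exact forecasts, made after the current batch is seen. We make no claim about the cost of computing them, or about performance when they are wrong.

## 6 CONCLUSIONS

For continuous deterministic rules, an exact and consistent forecast of utilisation has asymptotically the same effect on the optimal guarantee as replacing $\theta$ by $\theta^{1/4}$. Within this model, no choice of pacing curve or use of memory removes the logarithm. Forecasting the use of the last part of each budget does remove it.

It remains open what can be attained with several moments at once, with randomised rules, or with forecasts that have a fixed positive tolerance.

## A APPENDIX

When only one campaign is under discussion, we drop its index and write time as a subscript.

### A.1 Proof of Statement 1

Put $w_0=0$ and $w_k=\sqrt{v_k}$ for $1\le k\le T$. Put $\kappa_k=w_kw_{k+1}$ for $0\le k<T$. Since $(\rho-1)/(\rho+1)=\tanh(\frac12\ln\rho)$,

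$$R_{\theta,T}=\sum_{k=1}^T\frac{w_k-w_{k-1}}{w_k+w_{k-1}}. \tag{4}$$

For any $f\in[0,1]^T$, run the rule on batches $1,\dots,T$ with forecasts $f$. The resulting $x_k$ and $g_k$ are continuous functions of $f_1,\dots,f_k$. Set $g_0=0$.

Suppose that $x_1=0$ when $f_1=0$. Then the zero forecast is consistent for the ladder with $p_1=0$, and $\mathrm{ALG}=0<\mathrm{OPT}$. We may therefore assume that

$$f_1=0\quad\text{implies}\quad x_1>0. \tag{5}$$

**Step 1: A path of forecasts.** We raise a level $m$ from 0 to 1 in phases. Each phase has an index $s\in\{0,\dots,T-1\}$. During phase $s$, the forecasts $f_1,\dots,f_s$ are frozen and all later forecasts equal $m$. For $s\le k\le T$, define

$$z_k(m)=m-g_k,\qquad V_k(m)=\kappa_sz_s(m)+\sum_{\tau=s+1}^kv_\tau x_\tau ,$$

where $g_k$ and $x_\tau$ are evaluated at the current forecasts. Note that $g_s$ is constant during the phase. We maintain the invariant

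$$V_k(m)\ge\kappa_kz_k(m)\qquad\text{for all } s<k<T. \tag{6}$$

The first phase has $s=0$ and starts at $m=0$. There (6) holds because $z_k\le0\le V_k$.

Suppose a phase starts at level $\mu$. Let $\mu'\le1$ be the largest level such that (6) holds throughout $[\mu,\mu']$. If $\mu'=1$, the construction ends. Otherwise, continuity gives an index $b$ with $s<b<T$ and

$$V_b(\mu')=\kappa_bz_b(\mu'). \tag{7}$$

Freeze $f_{s+1},\dots,f_b$ at $\mu'$, and start phase $b$ at level $\mu'$. By (7), the values $z_k(\mu')$ and $V_k(\mu')$ for $k\ge b$ are the same in both phases. So (6) holds at the start of the new phase. Phase indices strictly increase, so the construction ends after at most $T$ phases.

At every change of phase we have

$$z_b(\mu')>0. \tag{8}$$

By (7), it suffices to show that $V_b(\mu')>0$. If $s=0$ and $V_b(\mu')=0$, then $x_1=\dots=x_b=0$ and $z_b(\mu')=0$. This forces $\mu'=0$ and contradicts (5). If $s>0$, then $V_b(\mu')\ge\kappa_sz_s(\mu')\ge\kappa_sz_s(\mu)>0$ by induction.

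Let $\nu_k$ be the level at which $f_k$ is frozen, with $\nu_k=1$ if it is never frozen, and let $\nu_0=0$. Then $0=\nu_0\le\nu_1\le\dots\le\nu_T=1$, and the path is

$$f_k(m)=\min\{m,\nu_k\}.$$

Phase $s$ covers the levels $[\nu_s,\nu_{s+1}]$. If $k<T$ is not a phase index, then $\nu_k=\nu_{k+1}$.

**Step 2: A potential bound.** In phase $s$, define for $s<k\le T$

$$Q_k=V_k+v_kz_k=V_{k-1}+v_kz_{k-1}.$$

For $s<k<T$, invariant (6) gives

$$w_{k+1}Q_k-w_kQ_{k+1}=(w_{k+1}-w_k)(V_k-\kappa_kz_k)\ge0 .$$

Thus $Q_k/w_k$ is nonincreasing in $k$, and it is bounded by

$$L:=Q_{s+1}/w_{s+1}=(w_s+w_{s+1})\,z_s(m).$$

The quantity $L$ starts at zero and has slope $w_s+w_{s+1}$ during phase $s$. When phase $b$ begins, $L$ is replaced by $Q_{b+1}/w_{b+1}$. This value is the same in both phases, so $L$ cannot jump upwards. Define

$$\Lambda_n=\sum_{k=1}^n(w_{k-1}+w_k)(\nu_k-\nu_{k-1}).$$

It follows that, at every level of phase $s$ and for every $n>s$,

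$$Q_n/w_n\le L\le\Lambda_{s+1}\le\Lambda_n. \tag{9}$$

**Step 3: A consistent ladder for each $n$.** Fix $n\in\{1,\dots,T\}$. The function $m\mapsto m-g_n(f(m))$ is continuous on $[0,\nu_n]$ and nonpositive at $0$. It is nonnegative at $\nu_n$. This is clear if $\nu_n=1$. Otherwise $f_n$ was frozen in a block ending at some $b\ge n$, and the claim follows from (8) and $g_n\le g_b$.

So the function has a zero $m^*\in[0,\nu_n]$. This level belongs to a phase with some index $s<n$. From now on evaluate $f$, $x$ and $g$ at $m^*$. In particular, $f_n=m^*=g_n$.

Define a ladder as follows. For each phase index $k$ with $1\le k\le s$, put

$$p_k=\frac{f_k-g_k}{f_{k+1}-g_k}.$$

This lies in $(0,1]$ by (8) and $f_{k+1}\ge f_k=\nu_k$. For every other $k<n$ we have $f_k=f_{k+1}$, and we put $p_k=1$. Finally, put $p_n=0$. Then

$$f_k=(1-p_k)g_k+p_kf_{k+1}\quad(k<n),\qquad f_n=g_n. \tag{10}$$

Give forecast $f_k$ to the node with batch $k$. Give forecast $g_k$ to the empty nodes reached when traffic ends after batch $k$. Nothing is spent at empty nodes, so (10) and backward induction show that this forecast is consistent.

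**Step 4: The value on this ladder.** For $k\le n$, let $P_k=p_1\cdots p_{k-1}>0$ be the probability that batch $k$ arrives. We claim that every phase index $b\le s$ satisfies

$$\sum_{k=1}^bP_kv_kx_k=P_{b+1}\,\kappa_b\,(f_{b+1}-g_b). \tag{11}$$

For $b=0$ both sides vanish. Suppose (11) holds for $b$, and let $b'\le s$ be the next phase index. On steps $b+1,\dots,b'$, the probability $P_k$ is constant and $f_k=\nu_{b'}$. Hence the sum up to $b'$ equals $P_{b'}V_{b'}(\nu_{b'})$, with $V$ taken in phase $b$. By (7) and the definition of $p_{b'}$, this equals

$$P_{b'}\,\kappa_{b'}(f_{b'}-g_{b'})=P_{b'+1}\,\kappa_{b'}(f_{b'+1}-g_{b'}).$$

This proves (11).

Now apply (11) with $b=s$ and add steps $s+1,\dots,n$, on which $P_k=P_n$. Since $z_n(m^*)=0$, inequality (9) gives

$$\mathrm{ALG}=BP_nV_n(m^*)=BP_nQ_n(m^*)\le BP_nw_n\Lambda_n .$$

The policy that saves its whole budget for batch $n$ earns $BP_nw_n^2$. On this ladder, therefore,

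$$\mathrm{ALG}/\mathrm{OPT}\le\Lambda_n/w_n. \tag{12}$$

**Step 5: Choosing $n$.** Let $\sigma=\min_n\Lambda_n/w_n$. Put $\omega_k=1/(w_{k-1}+w_k)$ for $1\le k\le T$, and $\omega_{T+1}=0$. These weights are nonincreasing. Summation by parts and (4) give

$$1=\sum_{k=1}^T(\nu_k-\nu_{k-1})=\sum_{k=1}^T(\omega_k-\omega_{k+1})\Lambda_k\ge\sigma\sum_{k=1}^T(\omega_k-\omega_{k+1})w_k=\sigma R_{\theta,T}.$$

By (12), the ladder for a minimising $n$ has $\mathrm{ALG}\le\mathrm{OPT}/R_{\theta,T}$. □

### A.2 Proof of Statement 2

Let $\hat a$ be an optimal online policy, with spends $\hat x_j^t$.

**Lemma 1.** *Suppose a rule plays $\mathrm{Allocate}(\lambda^t)$ at every node. Let $S=\mathbb E\sum_{t,i,j}(v_{ij}-\lambda_j^t)a_{ij}^t$.*

*(a) If $a_{ij}^t>0$, then $v_{ij}>\lambda_j^t$. In particular, $S\ge0$.*

*(b) If no budget is exhausted on any path, then*

$$(1-\eta/2)\,\mathrm{OPT}\le S+\sum_jB_j\,\mathbb E\sum_t\lambda_j^t\hat x_j^t .$$

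*Proof.* (a) If $v_{ij}\le\lambda_j^t$ and $a_{ij}^t>0$, then setting $a_{ij}^t$ to zero is feasible and strictly increases (3).

(b) The budget constraints are slack at $a^t$. By concavity, $a^t$ also maximises (3) when they are removed. Comparing it with $\hat a^t$ gives

$$\sum_{i,j}(v_{ij}-\lambda_j^t)\hat a_{ij}^t-\frac\eta2\sum_{i,j}(\hat a_{ij}^t)^2\le\sum_{i,j}(v_{ij}-\lambda_j^t)a_{ij}^t .$$

Use $(\hat a_{ij}^t)^2\le v_{ij}\hat a_{ij}^t$, sum over $t$, and take expectations. □

**Step 1: Choice of $r$.** Let $R=R_\theta+1/(2R_\theta)$. Since $\frac34R_\theta+\frac1{2R_\theta}\ge\sqrt{3/2}>1$, we have $R-1>R_\theta/4$. The logarithmic mean is at least the geometric mean, so

$$\ln\frac R{R-1}\le\frac1{\sqrt{R(R-1)}}<\frac2{R_\theta}.$$

Hence the inequality

$$r\Big(R_\theta+\frac14\ln\frac1{1-r}\Big)\le1 \tag{13}$$

is strict at $r=1/R$. Fix $r\in(1/R,1)$ satisfying (13). We choose $\eta\in(0,r)$ at the end.

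Fix a traffic model, a consistent forecast and a campaign. Write $y_t,\lambda_t,d_t,z_t$ for its variables at step $t$. Write $c_t$ for the value of $c$ after line 6, with $c_0=\eta$. Consistency gives $f_t\ge g_t$ and $f_T=g_T$, and also $\mathbb E_tf_{t+1}=f_t$ for $t<T$. Therefore

$$z_t=y_t-x_t,\qquad\mathbb E_ty_{t+1}=z_t,\qquad z_T=\eta,\qquad c_tz_t=c_{t-1}y_t+d_t. \tag{14}$$

**Step 2: The forecast remaining spend stays below $r$.** If $x_t>0$, then $\lambda_t<\theta$ by Lemma 1(a). In that case $y_t<r$ and

$$\lambda_t=\frac{c_{t-1}y_t}{r-y_t},\qquad\text{equivalently}\qquad y_t=\frac{r\lambda_t}{c_{t-1}+\lambda_t}. \tag{15}$$

If $x_t=0$, then $y_t=z_t$, which equals $\eta$ when $t=T$ and $\mathbb E_ty_{t+1}$ otherwise. By backward induction, $y_t<r$ at every node.

**Step 3: The budget is never exhausted.** Suppose $x_t>0$, and put $u=d_t/x_t$. Line 4 and Lemma 1(a) give $u\ge\lambda_t$ and $1-r\le u\le\theta$. From (14), $(c_t+u)z_t=(c_{t-1}+u)y_t$. Together with (15), this yields

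$$x_t=y_t\,\frac{c_t-c_{t-1}}{c_t+u}\le\frac{ru\,(c_t-c_{t-1})}{(c_{t-1}+u)(c_t+u)}=r\int_{c_{t-1}}^{c_t}\frac{u}{(\xi+u)^2}\,d\xi .$$

Let $K(\xi)=\max_{1-r\le u\le\theta}u/(\xi+u)^2$. The maximum is attained at the point of $[1-r,\theta]$ nearest to $\xi$. Thus

$$\int_0^\infty K(\xi)\,d\xi=\frac12+\frac14\ln\frac\theta{1-r}+\frac12=R_\theta+\frac14\ln\frac1{1-r}.$$

Since $c_t$ is nondecreasing, summing over $t$ and using (13) gives $g_T\le r\int_\eta^{c_T}K(\xi)\,d\xi<1$ on every path.

**Step 4: A martingale bound on the pacing coefficients.** By Step 2, we may define

$$\mu_t=\frac{c_{t-1}y_t}{r-y_t},\qquad\bar\mu_t=\frac{c_tz_t}{r-z_t}.$$

We have $\lambda_t\le\mu_t$, with equality when $x_t>0$. Hence $d_t\ge\mu_tx_t$, and

$$c_tz_t=\mu_t(r-y_t)+d_t\ge\mu_t(r-z_t).$$

So $\mu_t\le\bar\mu_t$. The function $y/(r-y)$ is convex on $[0,r)$, so (14) and Jensen's inequality give $\bar\mu_t\le\mathbb E_t\mu_{t+1}$. Consequently,

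$$\lambda_t\le\mathbb E_tY,\qquad\text{where}\quad Y=\bar\mu_T=\frac{c_Tz_T}{r-\eta}\ge\beta:=\frac{\eta^2}{r-\eta}.$$

Equation (14) also gives

$$\mathbb E[c_Tz_T]=c_0y_1+\mathbb E\sum_td_t=\eta^2+\eta\,\mathbb Eg_T+\mathbb E\sum_td_t .$$

The spend $\hat x_t$ is determined at step $t$, and $\sum_t\hat x_t\le1$. Therefore

$$\mathbb E\sum_t\lambda_t\hat x_t\le\mathbb E\Big[Y\sum_t\hat x_t\Big]\le\mathbb E[Y-\beta]+\beta\,\mathbb E\sum_t\hat x_t=\frac{\eta\,\mathbb Eg_T+\mathbb E\sum_td_t}{r-\eta}+\beta\,\mathbb E\sum_t\hat x_t. \tag{16}$$

**Step 5: Summing over campaigns.** Every allocated score is at least 1, so

$$\sum_jB_j\,\mathbb Eg_j^T\le\mathrm{ALG},\qquad\sum_jB_j\,\mathbb E\sum_t\hat x_j^t\le\mathrm{OPT}.$$

Line 4 gives $\sum_jB_j\,\mathbb E\sum_td_j^t=\mathrm{ALG}-rS$. By Step 3, Lemma 1(b) applies. Combining it with (16), we obtain

$$\Big(1-\frac\eta2-\beta\Big)\mathrm{OPT}\le S+\frac{(1+\eta)\mathrm{ALG}-rS}{r-\eta}\le\frac{1+\eta}{r-\eta}\,\mathrm{ALG}.$$

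The resulting ratio depends only on $r$ and $\eta$, and it tends to $1/r<R$ as $\eta\to0$. Any sufficiently small $\eta$ completes the proof. □

### A.3 Proof of Statement 3

**The upper bound on $\alpha_h$.** Take any single-campaign rule with horizon $T\ge2$, and let $g_k$ be its utilisations. Define an auxiliary rule on ladders that simulates it and spends $h(g_k)-h(g_{k-1})$ at step $k$, spread evenly over the batch. The auxiliary rule is feasible and continuous, and its final utilisation is $h(g_T)$. So a forecast is consistent for the auxiliary rule exactly when it is $h$-consistent for the original one.

The proof of Statement 1 runs a rule only on ladders. It therefore supplies a ladder, ending by some step $n$, and an $h$-consistent forecast with

$$B\sum_{k\le n}P_kv_k\big(h(g_k)-h(g_{k-1})\big)\le\mathrm{OPT}/R_{\theta,T}. \tag{17}$$

Put $\psi(u)=BP_kv_k/\mathrm{OPT}$ for $u\in(g_{k-1},g_k]$ and $k\le n$, and put $\psi(u)=0$ elsewhere. Saving the whole budget for batch $k$ is an online policy, so $0\le\psi\le1$. The original rule earns the fraction $\alpha=\int_0^1\psi(u)\,du$ of OPT.

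The function $h$ is absolutely continuous, and its derivative is nondecreasing. Among functions $0\le\psi\le1$ of integral $\alpha$, the indicator of $[0,\alpha]$ therefore minimises $\int\psi h'$. By (17),

$$h(\alpha)\le\int_0^1\psi(u)h'(u)\,du\le1/R_{\theta,T}.$$

Hence $\alpha_h(\theta)\le h^{-1}(1/R_{\theta,T})$ for every $T\ge2$. The function $h^{-1}$ is right-continuous, so (2) gives $\alpha_h(\theta)\le h^{-1}(1/R_\theta)$.

**The lower bound on $\alpha_h$.** Consider the rule that plays $\mathrm{Allocate}(\theta f^t)$. At an $h$-consistent forecast, its pacing coefficients are the martingales $\lambda_j^t=\theta\,\mathbb E_t[h(g_j^T)]$.

Suppose budget $j$ is first exhausted at some node. Then $g_j^T=1$ on every continuation, so $\lambda_j^t=\theta$ at that node. By Lemma 1(a), campaign $j$ spends nothing there, which is a contradiction. Thus Lemma 1(b) applies, and it gives

$$(1-\eta/2)\,\mathrm{OPT}\le S+\theta\sum_jB_j\,\mathbb E[h(g_j^T)].$$

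On the other hand, $\mathbb E\sum_t\lambda_j^tx_j^t=\theta\,\mathbb E[g_j^Th(g_j^T)]$. Also $g\,h(g)\ge h^{-1}(0)\,h(g)$ for all $g\in[0,1]$. Since $S\ge0$,

$$\mathrm{ALG}=S+\theta\sum_jB_j\,\mathbb E[g_j^Th(g_j^T)]\ge h^{-1}(0)\,(1-\eta/2)\,\mathrm{OPT}.$$

Letting $\eta\to0$ proves $\alpha_h(\theta)\ge h^{-1}(0)$.

Finally, $1/R_\theta\to0$ as $\theta\to\infty$, so the limit follows from the right-continuity of $h^{-1}$ at zero. □
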